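\documentclass[12pt]{amsart}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Tehranchi's Gaussian inequalities by the maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{\textit{Key words or phrases.} Gaussian correlation inequality, Minkowski sum, maximum principle}
\thanks{\textit{2020 AMS subject classification} 60E15, 52A40, 35B50.}

\begin{abstract}
We give a short proof of Tehranchi's two-parameter family of inequalities for the Gaussian measure of
symmetric convex sets. Apart from Pr\'ekopa's theorem, it uses only calculus, linear algebra and elementary convexity.
The Gaussian correlation inequality for such sets is not assumed, but is proved along the way by a maximum principle.
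\end{abstract}

\maketitle

\section{Introduction and statement of results}

Write $\gamma$ for the standard Gaussian measure in any dimension, so that on $\RR^n$
$$
d\gamma(x) = (2\pi)^{-n/2} e^{-\|x\|^2/2}\,dx .
$$
A set $A$ is symmetric if $A=-A$, and $A+B$ denotes the Minkowski sum of $A$ and $B$.

The Gaussian correlation inequality of Royen \cite{royen} says that
\begin{equation}\label{eq:gci}
\gamma(A)\gamma(B) \le \gamma(A\cap B)
\end{equation}
whenever $A$ and $B$ are symmetric and convex. For the same sets, Schechtman, Schlumprecht \& Zinn \cite{SSZ}
had earlier shown that
\begin{equation}\label{eq:ssz}
\gamma(A)\gamma(B) \le \gamma\big(\sqrt2\,(A\cap B)\big)\,\gamma\big(\tfrac1{\sqrt2}(A+B)\big).
\end{equation}
The subject of this note is the following theorem of Tehranchi \cite[Theorem~1.2]{tehranchi}.

\begin{theorem}\label{th:main}
Let $n\ge1$, let $A,B\subseteq\RR^n$ be symmetric and convex, and let $s\ge0$ and $\sqrt s\le t<1$. Then
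$$
\gamma(A)\gamma(B) \le (1-s)^{-n/2}\,
\gamma\left(\sqrt{\tfrac{2(1-s)}{1+t}}\,(A\cap B)\right)
\gamma\left(\sqrt{\tfrac{1-s}{2(1-t)}}\,(A+B)\right).
$$
\end{theorem}

The case $s=t=0$ is \eqref{eq:ssz}, while taking $s=0$ and $t\uparrow1$ gives \eqref{eq:gci}.
A self-contained proof of the theorem must therefore prove the correlation inequality.

Tehranchi's argument quotes a strengthening of \eqref{eq:gci}, namely that the Gaussian probability
of $A\times B$ increases with the correlation between the two factors. Royen obtains this by approximating with
polytopes and analysing multivariate gamma distributions through their Laplace transforms; see also
Lata\l a \& Matlak \cite{LM}. Theorem \ref{th:main} also follows by rescaling from a stronger inequality of
Milman, Nakamura \& Tsuji \cite[Corollary~1.6]{MNT}, which rests on their Gaussian forward-reverse
Brascamp--Lieb inequality.

Several other proofs of \eqref{eq:gci} are now known. Milman \cite{milman} uses an inverse Brascamp--Lieb
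inequality after Nakamura \& Tsuji, proved by finding extremal functions in a regularised class and applying the
central limit theorem to their self-convolutions. Courtade \cite{courtade} couples F\"ollmer processes through a
system of stochastic differential equations. Closest to this note is the work of Al-Ghattas \& Gamarnik \cite{AG},
who replace $\gamma(K)$ by
$$
M(K)=\inf_{p}\int_K e^{\langle p,z\rangle}\,d\gamma(z).
$$
They show that a penalised ratio of such quantities has a minimiser in a space of pairs of convex sets, and
identify it from its first and second variations. These three papers all prove more than \eqref{eq:gci}, and we do not
recover their further results.

Our proof of Theorem \ref{th:main} makes two simplifications. The main one is that, for a fixed set $K$, the function
$$
u_K(\theta,x)=-\log M\big(\sqrt\theta\,(K-x)\big)
$$
solves a parabolic equation with no gradient term, whose nonlinearity is subadditive on positive semidefinite
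matrices. In the limit $\theta\to\infty$ this function is zero on $K$ and infinite elsewhere, so that
$u_{K\cap L}=u_K+u_L$ there. The maximum principle carries the inequality $u_{K\cap L}\le u_K+u_L$ down to $\theta=1$,
where at $x=0$ it is \eqref{eq:gci}. The sets stay fixed, and we have only to examine the maximum of one function of
$(\theta,x)$. No extremal set or function, limit theorem or stochastic process is needed.

The second is that Royen's monotonicity theorem can be dispensed with. If two steps of Tehranchi's argument are
taken in the opposite order, then \eqref{eq:gci} alone gives the whole range of $s$ and $t$.

The individual computations below have precedents, which are credited where they occur.
Pr\'ekopa's theorem is stated in the appendix.

\section{The proof}\label{se:proof}

We first prove \eqref{eq:gci} in an arbitrary dimension $d$, by means of four observations.
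For a non-empty bounded open convex set $K\subset\RR^d$, and for $\theta>0$ and $x,p\in\RR^d$, let
\begin{equation}\label{eq:Z}
Z(\theta,x,p)=\int_{\sqrt\theta(K-x)} e^{\langle p,z\rangle}\,d\gamma(z)
=\left(\tfrac{\theta}{2\pi}\right)^{d/2}\int_K e^{\sqrt\theta\langle p,y-x\rangle-\theta\|y-x\|^2/2}\,dy,
\end{equation}
so that
$$
u_K(\theta,x)=\sup_{p\in\RR^d}\big(-\log Z(\theta,x,p)\big).
$$
The symbols $\nabla$ and $\nabla^2$ denote the gradient and Hessian in $x$, unless marked otherwise.
For symmetric matrices, $P\le Q$ means that $Q-P$ is positive semidefinite.

\vskip .25cm

\noindent\textit{Observation 1. The function $u_K$ is non-negative, lower semicontinuous in $(\theta,x)$,
convex in $x$, and infinite for $x\notin K$. If $S$ is a non-empty symmetric open set with $x+S\subseteq K$, then}
\begin{equation}\label{eq:upper}
u_K(\theta,x)\le-\log\gamma\big(\sqrt\theta\,S\big).
\end{equation}
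\textit{If $K$ is symmetric, then $u_K(1,0)=-\log\gamma(K)$.}

\vskip .15cm

Taking $p=0$ gives $u_K(\theta,x)\ge-\log\gamma(\sqrt\theta(K-x))\ge0$. By the second integral in \eqref{eq:Z},
for each $p$ the function $-\log Z$ is continuous in $(\theta,x)$, and by Pr\'ekopa's theorem it is convex in $x$.
The supremum is therefore lower semicontinuous, and convex in $x$. If $x\notin K$, there is a $p$ with
$\langle p,y-x\rangle<0$ for all $y\in K$, and then $Z(\theta,x,kp)\to0$ as $k\to\infty$.
If $x+S\subseteq K$, the symmetry of $S$ gives
$$
Z(\theta,x,p)\ge\int_{\sqrt\theta S}\cosh\langle p,z\rangle\,d\gamma(z)\ge\gamma\big(\sqrt\theta\,S\big),
$$
which is \eqref{eq:upper}. For the last claim, take $S=K$ and compare with the bound from $p=0$.

\vskip .25cm

\noindent\textit{Observation 2. On $(0,\infty)\times K$ the function $u_K$ is finite and smooth, and}
\begin{equation}\label{eq:pde}
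-2\theta\,\partial_\theta u_K=F_\theta(\nabla^2u_K),
\end{equation}
\textit{where for $H\ge0$ we set}
$$
F_\theta(H)=\tr\big[H(\theta I+H)^{-1}\big]=d-\theta\tr\big[(\theta I+H)^{-1}\big].
$$

Substituting $q=\sqrt\theta\,p+\theta x$ in \eqref{eq:Z} gives
\begin{equation}\label{eq:legendre}
u_K(\theta,x)=\sup_{q\in\RR^d}\big(\langle q,x\rangle-\Lambda(\theta,q)\big)
-\tfrac\theta2\|x\|^2-\tfrac d2\log\tfrac\theta{2\pi},
\end{equation}
where
$$
\Lambda(\theta,q)=\log\int_Ke^{\langle q,y\rangle-\theta\|y\|^2/2}\,dy .
$$
As $K$ is bounded, $\Lambda$ is smooth. Let $Y$ be a random point of $K$ with density proportional to this
integrand, and let $C$ be its covariance matrix, which is positive definite. Then
$$
\nabla_q\Lambda=\EE Y,\qquad \nabla_q^2\Lambda=C,\qquad \partial_\theta\Lambda=-\tfrac12\EE\|Y\|^2 .
$$
If $x\in K$, then $K$ contains a ball about $x$, so $\langle q,x\rangle-\Lambda(\theta,q)\to-\infty$ as $\|q\|\to\infty$.
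By strict concavity, the supremum in \eqref{eq:legendre} is attained at the unique solution $q=q(\theta,x)$ of
$\nabla_q\Lambda=x$. By the implicit function theorem $q$ is smooth, and its Jacobian matrix in $x$ is $C^{-1}$.
When we differentiate \eqref{eq:legendre}, the terms containing derivatives of $q$ cancel. Since $\EE Y=x$, we get
$$
\nabla u_K=q-\theta x,\qquad \nabla^2u_K=C^{-1}-\theta I,\qquad
\partial_\theta u_K=\tfrac12\tr C-\tfrac d{2\theta}.
$$
Eliminating $C$ proves \eqref{eq:pde}.

This is the classical Legendre duality for exponential families, which also underlies the entropic barrier of
Bubeck \& Eldan \cite{BE}. The last three formulas are equivalent to the formulas for the variation of $\log M$
under translations and dilations in \cite[Section~2.3]{AG}.

\vskip .25cm

\noindent\textit{Observation 3. If $H,P,Q\ge0$ and $H\le P+Q$, then $F_\theta(H)\le F_\theta(P)+F_\theta(Q)$.}

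\vskip .15cm

Inversion reverses the order of positive definite matrices, so $G=(\theta I+P+Q)^{-1}$ lies below each of
$(\theta I+H)^{-1}$, $(\theta I+P)^{-1}$ and $(\theta I+Q)^{-1}$. Hence
$$
F_\theta(H)\le d-\theta\tr G=\tr(PG)+\tr(QG)\le F_\theta(P)+F_\theta(Q).
$$
This subadditivity is a case of Rotfel'd's trace inequality. Courtade uses it, with the same short justification,
in the proof of \cite[Lemma~13]{courtade}.

\vskip .25cm

\noindent\textit{Observation 4. If $K,L\subseteq\RR^d$ are open, symmetric and convex, then
$\gamma(K)\gamma(L)\le\gamma(K\cap L)$.}

\vskip .15cm

We may assume that the sets are non-empty and, by intersecting them with large open balls, bounded.
Fix $\eps>0$, and put $S=K\cap L$ and $N=(1+\eps)S$. The open set $N$ contains the closure $\overline S$, so we can define
$$
w=u_N-u_K-u_L-\frac\eps\theta\qquad\text{on }[1,\infty)\times\overline S .
$$
By Observations 1 and 2, $w$ is upper semicontinuous, and equals $-\infty$ when $x\notin S$.
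When $x\in S$ we have $x+\eps S\subseteq N$, so \eqref{eq:upper} and $u_K,u_L\ge0$ give
$$
w(\theta,x)\le-\log\gamma\big(\eps\sqrt\theta\,S\big).
$$
The right-hand side does not depend on $x$ and tends to zero as $\theta\to\infty$.

Suppose that $w(1,0)>0$. Then the set $\{w\ge w(1,0)\}$ is compact, so $w$ attains its maximum at some
$(\theta,x)$ with $\theta\ge1$ and $x\in S$. At this point $\nabla^2w\le0$, and also $\partial_\theta w\le0$ because
$\theta$ is free to increase. The first condition says that $\nabla^2u_N\le\nabla^2u_K+\nabla^2u_L$, and these
three matrices are positive semidefinite by Observation 1. Observations 2 and 3 now give
$$
\partial_\theta w=\frac{F_\theta(\nabla^2u_K)+F_\theta(\nabla^2u_L)-F_\theta(\nabla^2u_N)}{2\theta}+\frac\eps{\theta^2}>0,
$$
a contradiction. Hence $w(1,0)\le0$, that is,
$$
\gamma(K)\gamma(L)\le e^\eps\gamma(N)\le e^\eps(1+\eps)^d\,\gamma(K\cap L).
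$$
Letting $\eps\downarrow0$ proves the observation.

\vskip .5cm

We can now prove Theorem \ref{th:main}. The boundary of a convex set is null, so replacing $A$ and $B$ by their
interiors preserves the left-hand side and does not increase the right-hand side. We thus take them to be open. Put
$$
a=\sqrt{\tfrac{2(1-s)}{1+t}},\qquad b=\sqrt{\tfrac{1-s}{2(1-t)}},\qquad \kappa=\tfrac{1-s}{1-t^2}.
$$
The hypothesis $0\le s\le t^2$ means that $1\le\kappa\le1/(1-t^2)$, so $\kappa=1/(1-r^2)$ for some $0\le r\le t$.
For $\rho\ge0$ let
$$
J(\rho)=\frac{\kappa^{n/2}}{(2\pi)^n}\int_{A\times B}
e^{-\frac\kappa2(\|x\|^2-2\rho\langle x,y\rangle+\|y\|^2)}\,dx\,dy .
$$

The subsets $\{(x,z):x\in A\}$ and $\{(x,z):rx+\sqrt{1-r^2}\,z\in B\}$ of $\RR^{2n}$ are open, symmetric and convex,
with Gaussian measures $\gamma(A)$ and $\gamma(B)$. The substitution $y=rx+\sqrt{1-r^2}\,z$ shows that their
intersection has measure $J(r)$. By Observation 4, $\gamma(A)\gamma(B)\le J(r)$.

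Since $B$ is symmetric, the factor $e^{\kappa\rho\langle x,y\rangle}$ in $J(\rho)$ may be replaced by
$\cosh(\kappa\rho\langle x,y\rangle)$. Hence $J(r)\le J(t)$. This device is from \cite{tehranchi}, where a
variant is attributed to Shao \cite{shao}.

To bound $J(t)$ we use the slicing argument of \cite{SSZ,tehranchi}, which goes back to Rogers \& Shephard \cite{RS}.
Substitute $x=\frac\xi a+\frac\eta{2b}$ and $y=\frac\xi a-\frac\eta{2b}$. The exponent in $J(t)$ becomes
$-\frac12(\|\xi\|^2+\|\eta\|^2)$, and the Jacobian factor is $(ab)^{-n}=\kappa^{-n/2}(1-s)^{-n/2}$. Thus
$$
J(t)=(1-s)^{-n/2}\int_{\RR^n}h\,d\gamma,\qquad
h(\eta)=\gamma\left\{\xi:\ \tfrac\xi a+\tfrac\eta{2b}\in A,\ \ \tfrac\xi a-\tfrac\eta{2b}\in B\right\}.
$$
The function $h$ is even, and it is log-concave by Pr\'ekopa's theorem, so $h\le h(0)=\gamma(a(A\cap B))$.
As $\eta=b(x-y)$, it vanishes outside $b(A-B)=b(A+B)$. Altogether,
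$$
\gamma(A)\gamma(B)\le J(r)\le J(t)\le(1-s)^{-n/2}\,\gamma\big(a(A\cap B)\big)\,\gamma\big(b(A+B)\big),
$$
which is the theorem. \qed

\section{Appendix: Pr\'ekopa's theorem}

A function $g:\RR^m\to[0,\infty)$ is log-concave if $\log g$ is concave, the value $-\infty$ being allowed.
An even log-concave function is largest at the origin, because $g(0)\ge\sqrt{g(x)g(-x)}$.
The result that we quoted is \cite[Theorem~6]{prekopa}.

\begin{theorem}
Let $g$ be log-concave on $\RR^k\times\RR^m$, with $g(x,\cdot)$ integrable for every $x$. Then
$x\mapsto\int_{\RR^m}g(x,y)\,dy$ is log-concave on $\RR^k$.
\end{theorem}

It was applied to the second integral in \eqref{eq:Z} and to the integral defining $h$. In each case $g$ is the
indicator of a convex set multiplied by the exponential of a concave quadratic function.

\end{document}
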